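# LOCAL CONVERGENCE WITH OPTIMAL RADIUS FOR A POINTWISE DAMPED NEWTON METHOD IN THE SUPREMUM NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest radius of convergence that an iterative method can have in a real space $C(\Omega)$ with the supremum norm, when the derivative is center-Lipschitz with constant $L_0$ and the second derivative is bounded. This radius is $1/L_0$. For each $r<1/L_0$, an explicit iteration converges from every point within distance $r$ of the solution, provided the hypotheses hold on some larger ball. The iteration raises the Newton correction pointwise to an odd power. Our bound on the number of steps is very large, but it does not depend on $\Omega$. Methods built only from derivatives, linear solves and linear combinations can fail already at distance $2(\sqrt2-1)/L_0$. Simpler methods for finite systems and numerical examples are also given.

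*Mathematics Subject Classification*: 65J15, 65H10, 46G05.

*Key words and phrases*: local convergence, optimal radius of convergence, center-Lipschitz condition, supremum norm, Newton's method, super-Halley method.

## 1. Introduction

The subject of this paper is the iterative computation of a solution $x^*$ of

$$F(x)=0, \tag{1.1}$$

where $F:D\subseteq X\to Y$ is a Fréchet-differentiable operator between Banach spaces. A local convergence theorem provides a radius $r$ such that a given method converges to $x^*$ from all points within distance $r$ of $x^*$. We ask how large $r$ can be when the method may be chosen freely.

The classical assumption is

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|\quad\text{for all }x,y\in D. \tag{1.2}$$

Under (1.2), Rheinboldt [9] and Traub and Woźniakowski [10] obtained the radius $r_R=2/(3L)$ for Newton's method, and it is sharp for that method. Sharp radii are also known for Newton's method under majorant conditions [5, 12], and interpolatory iterations were studied in [11]. Jang and Ryu [7] recently found the best *rate* of deterministic methods using higher derivatives, for contractions of Euclidean spaces.

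Argyros and George [2] analyzed the multi-point super-Halley family of [13] under the following conditions on $F$, required for all $x\in D$:

$(\mathcal C_1)$ $F(x^*)=0$ and $F'(x^*)^{-1}\in L(Y,X)$;

$(\mathcal C_2)$ $\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|$;

$(\mathcal C_3)$ $\|F'(x^*)^{-1}[F(x)-F'(x)(x-x^*)]\|\le \frac L2\|x-x^*\|^2$;

$(\mathcal C_4)$ $\|F'(x^*)^{-1}F'(x)\|\le M$;

$(\mathcal C_5)$ $\|F'(x^*)^{-1}F''(x)\|\le N$.

They observed that their radius never exceeds the radius $r_A=2/(2L_0+L)$ known for Newton's method [1]. In their example the two values are $0.0313$ and $0.6667$. On the other hand, $(\mathcal C_2)$ makes $F'(x)$ invertible up to distance $1/L_0$ from $x^*$.

The following example shows that methods of the usual kind cannot close this gap. On $X=Y=\mathbb R^2$ with the maximum norm, let

$$F(x)=x-h(x)(1,1),\qquad h(x)=\tfrac14(\xi_1^2+2\xi_1\xi_2-\xi_2^2),\qquad x=(\xi_1,\xi_2). \tag{1.3}$$

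The form $h''(y,z)=\frac12[y_1(z_1+z_2)+y_2(z_1-z_2)]$ has norm one. So (1.2), $(\mathcal C_1)$–$(\mathcal C_3)$ and $(\mathcal C_5)$ hold with $x^*=0$ and $L_0=L=N=1$. We have

$$(4-2\sqrt2)F_1(x)+2\sqrt2\,F_2(x)=\big(4-2\sqrt2-\xi_1+(\sqrt2-1)\xi_2\big)\big(\xi_1+(\sqrt2+1)\xi_2\big).$$

The first factor vanishes on a line $x_0+X_0$, where $x_0=2(\sqrt2-1)(1,-1)$. This line misses $x^*$, and $F$ maps it into a one-dimensional subspace $Y_0$. Hence, at points of the line, every derivative of $F$ maps arguments from $X_0$ into $Y_0$.

Consider a method which forms its corrections by linear combinations, evaluations of $F$ and its derivatives, and linear solves with operators built from these derivatives. Suppose that it passes from $Y$ to $X$ only through such solves. All these operations respect the pair $X_0,Y_0$, so by induction the method never leaves $x_0+X_0$. Its radius is therefore at most $2(\sqrt2-1)=0.828\ldots$, whatever scalar step lengths it uses. This covers the Newton, Chebyshev, Halley and Jarratt methods, and the family in [2] when its parameter $P$ is a polynomial.

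We show that one pointwise operation removes this obstruction. Throughout, $X=C(\Omega)$ is the space of real continuous functions on a nonempty compact Hausdorff space, with the supremum norm. This includes $C[0,1]$, $L^\infty$, and $\mathbb R^n$ with the maximum norm. We study the method defined for $k=0,1,2,\dots$ by

$$u_k=F'(x_0)^{-1}F(x_k),\qquad x_{k+1}=x_k-R\Big(\frac{(1-\theta)u_k}{2R}\Big)^p, \tag{1.4}$$

where $p$ is an odd integer, the power is taken pointwise, and $R>0$ and $\theta\in(0,1)$ are parameters. Under $(\mathcal C_1)$, $(\mathcal C_2)$ and $(\mathcal C_5)$, method (1.4) followed by Newton's method attains every radius below $1/L_0$. No method attains a radius above $1/L_0$. The constants $L$ and $M$ play no role, and $N$ affects only $p$ and the number of steps. Both of these are independent of $\Omega$, and so of the dimension. We know of no earlier result of this kind, and we make no claim for other norms.

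Two ideas are taken from elsewhere. Relaxing a maximum-norm contraction in only some of its coordinates is the principle of chaotic relaxation [3, 4]. The rigidity of smooth functions in the supremum norm was discovered by Wells [14] and Hájek [6]. Our Lemmas 2.1 and 2.2 are finite forms of Hájek's weak continuity theorem for smooth functions on $c_0$, and we prove them in full.

Section 2 contains the convergence analysis and the proof of optimality. Examples follow in Section 3.

## 2. Local convergence analysis

We write $U(v,\rho)$ for the open ball with center $v$ and radius $\rho$, and $\overline U(v,\rho)$ for its closure. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$. A derivative $g'$ *has modulus* $\omega$ if $\|g'(x)-g'(y)\|\le\omega(\|x-y\|)$.

For a finite or infinite real sequence $(v_k)$, put

$$\operatorname{var}(v_k)=|v_0|+\sum_k|v_{k+1}-v_k|.$$

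A real sequence $(f_k)$ is *of type* $(a,C)$ if there is a sequence $(v_k)$ with $\operatorname{var}(v_k)\le C$ and $|f_k-v_k|<a$ for all $k$.

**LEMMA 2.1.** *Let $\varepsilon,C>0$ and a modulus $\omega$ be given. There is an integer $n=n(\varepsilon,C,\omega)$ with the following property. If $g:X\to[-1,1]$ has a derivative with modulus $\omega$, and $x,h_1,\dots,h_n\in X$ satisfy $\sum_j|h_j(t)|\le C$ for all $t\in\Omega$, then*

$$\Big|\frac1n\sum_{j=1}^n g(x+h_j)-g(x)\Big|\le\varepsilon. \tag{2.1}$$

*Proof.* Put $f(\xi)=g(x+\sum_j\xi_jh_j)$ for $\xi\in\mathbb R^n$, and let $q$ be a positive even integer. If all entries of $\zeta$ are $\pm1/q$, then

$$|f(\xi+\zeta)-f(\xi)-f'(\xi)\zeta|\le (C/q)\,\omega(C/q).$$

Now let $\xi$ be the sum of $2q$ such vectors, with all signs independent and uniformly distributed. Each summand has mean zero. Adding the summands one at a time, we get

$$|\mathbb Ef(b+\xi)-f(b)|\le2C\omega(C/q)\quad\text{for all }b\in\mathbb R^n. \tag{2.2}$$

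The coordinates $\xi_j$ are independent and symmetric, with variance $2/q$. Hence $\mathbb P(\xi_j>1)\le1/q$. Their values are the points of $\frac2q\mathbb Z\cap[-2,2]$, each taken with probability at least $4^{-q}$. For these points $s$, define

$$w(s)=\frac{\mathbb P(\xi_1=s-1)}{\mathbb P(\xi_1=s)}\in[0,4^q].$$

Let $e_j$ be the $j$th unit vector. Since $1\in\frac2q\mathbb Z$, we have

$$\mathbb E[f(\xi)w(\xi_j)]=\mathbb E[f(\xi+e_j)\mathbf 1_{\{\xi_j\le1\}}],\qquad \mathbb Ew(\xi_j)=\mathbb P(\xi_j\le1).$$

The first quantity differs from $\mathbb Ef(\xi+e_j)$ by at most $1/q$. By independence,

$$\mathbb E\Big|\frac1n\sum_jw(\xi_j)-1\Big|\le\frac1q+\frac{4^q}{\sqrt n}.$$

Using (2.2) for $b=0$ and $b=e_j$, we find that the left side of (2.1) is at most

$$4C\omega(C/q)+\frac2q+\frac{4^q}{\sqrt n}.$$

It remains to choose first $q$ and then $n$. ∎

**LEMMA 2.2.** *Let $a,C>0$ and a modulus $\omega$ be given. There is $C'=C'(a,C,\omega)$ with the following property. If $g$ is as in Lemma 2.1, and $v_0,\dots,v_m\in X$ satisfy $\operatorname{var}(v_k(t))\le C$ for all $t\in\Omega$, then $(g(v_k))$ is of type $(a,C')$.*

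*Proof.* Let $k_0=0$, and let $k_j$ be the first index $k>k_{j-1}$ with $|g(v_k)-g(v_{k_{j-1}})|\ge a$. Suppose that this process ends with $k_J$, and put $y_j=v_{k_j}$. Replacing $g(v_k)$ by $g(y_j)$ for the last $k_j\le k$ shows that $(g(v_k))$ is of type $(a,1+2J)$. So it suffices to bound $J$.

For $1\le i<j<l\le J$, consider the chain of points

$$y_{i-1},\qquad y_{i-1}-y_j+y_l,\qquad y_l,\qquad y_i-y_j+y_l,\qquad y_i.$$

The values of $g$ at its ends differ by at least $a$. So $g$ changes by at least $a/4$ along one of its four links. Color the triple $\{i,j,l\}$ by such a link and by the sign of the change. This uses eight colors.

Let $n=n(a/8,2C,\omega)$. By Ramsey's theorem [8], if $J$ exceeds a number depending only on $n$, there are indices $j_0<\dots<j_{n+1}$ all of whose triples have the same color. For $s=1,\dots,n$ we make the following choices.

- For the first or fourth link, use the triples $\{j_0,j_s,j_{s+1}\}$. Take $h_s=y_{j_{s+1}}-y_{j_s}$, and take $x=y_{j_0-1}$ or $x=y_{j_0}$, respectively.
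- For the second or third link, use the triples $\{j_{s-1},j_s,j_{n+1}\}$. Take $x=y_{j_{n+1}}$, and take $h_s=y_{j_{s-1}-1}-y_{j_s}$ or $h_s=y_{j_{s-1}}-y_{j_s}$, respectively.

In each case, an increment $y_i-y_{i-1}$ enters at most two of the $h_s$. Hence $\sum_s|h_s(t)|\le2C$. The numbers $g(x+h_s)-g(x)$ all have the same sign and have absolute value at least $a/4$. This contradicts Lemma 2.1. ∎

The next lemma describes a real sequence which moves towards a changing target.

**LEMMA 2.3.** *Suppose that finite or infinite real sequences satisfy*

$$\xi_{k+1}=\xi_k+\tau_k(f_k-\xi_k)+l_k,\qquad \tau_k\in[0,1],\qquad |\xi_0|\le1,\qquad\sum_k|l_k|\le1. \tag{2.3}$$

(a) *If $|f_k|\le c$ for $j\le k<m$, then $|\xi_m|\le\max\{|\xi_j|,c\}+\sum_k|l_k|$.*

(b) *If $(f_k)$ is of type $(a,C)$, then $(\xi_k)$ is of type $(a,C+4)$, and*

$$\sum_{k:\ |f_k-\xi_k|\ge4a}\tau_k|f_k-\xi_k|\le2C+4. \tag{2.4}$$

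*Proof.* Part (a) follows by induction from $|\xi_{k+1}|\le\max\{|\xi_k|,c\}+|l_k|$.

For (b), write $f_k=v_k+w_k$ with $\operatorname{var}(v_k)\le C$ and $|w_k|<a$. Define $z_0=0$ and $z_{k+1}=(1-\tau_k)z_k+\tau_kw_k$. Then $|z_k|<a$, and $y_k=\xi_k-z_k$ satisfies

$$y_{k+1}=y_k+\tau_k(v_k-y_k)+l_k.$$

For $d_k=|y_k-v_k|$ we obtain

$$d_{k+1}\le(1-\tau_k)d_k+|l_k|+|v_{k+1}-v_k|.$$

Summation gives $\sum_k\tau_kd_k\le C+2$. Therefore $\operatorname{var}(y_k)\le C+4$, which proves the first assertion. Finally, $|f_k-\xi_k|\le d_k+2a$. So $|f_k-\xi_k|\le2d_k$ for the indices in (2.4), and (2.4) follows. ∎

For $\theta\in(0,1)$, set

$$\beta=\frac{1-\theta}2,\qquad\sigma=\frac{1+\theta}2=\theta+\beta=1-\beta.$$

We now bound the total length of the significant moves made at one point $t$ during an arbitrary relaxation of a smooth contraction.

**LEMMA 2.4.** *Let $\theta,\rho\in(0,1)$, $\delta>0$ and a modulus $\omega$ be given. There is $B=B(\theta,\rho,\delta,\omega)$ with the following property. Let $\Phi:U(0,1)\to X$ satisfy $\Phi(0)=0$ and $\|\Phi'\|\le\theta$, and let $\Phi'$ have modulus $\omega$. Put $G(x)=x-\Phi(x)$. Let $x_0,\dots,x_m\in\overline U(0,\rho)$. Suppose that for each $t\in\Omega$, relation (2.3) holds with $\xi_k=x_k(t)$, $f_k=\Phi(x_k)(t)$ and some numbers $\tau_k(t),l_k(t)$. Then*

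$$\sum_{k<m:\ |G(x_k)(t)|\ge\delta}\tau_k(t)\,|G(x_k)(t)|\le B\quad\text{for all }t\in\Omega. \tag{2.5}$$

No continuity of $\tau_k$ or $l_k$ in $t$ is assumed.

*Proof.* Fix a smooth function $\chi:\mathbb R\to\mathbb R$ with $\chi(s)=s$ on $[-\rho,\rho]$, $|\chi|\le(1+\rho)/2$, $|\chi'|\le1$, and $\chi''$ bounded. For $t\in\Omega$, define

$$g_t(x)=\Phi(\chi\circ x)(t),\qquad x\in X.$$

Then $|g_t|\le1$ and $g_t'(x)h=[\Phi'(\chi\circ x)((\chi'\circ x)h)](t)$. Thus $g_t'$ has the modulus $\omega_1(s)=\omega(s)+s\sup|\chi''|$.

Suppose that $(x_k(t))$ is of type $(a,C)$ for every $t$. The inequalities defining the type are strict and finite in number. So an approximating sequence chosen at one point $t$ also works in a neighborhood of $t$. Since $\operatorname{var}$ is convex, a finite partition of unity yields $v_0,\dots,v_m\in X$ with

$$\|x_k-v_k\|<a,\qquad\operatorname{var}(v_k(t))\le C\quad\text{for all }t.$$

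Truncating the values of $v_k$ to $[-\rho,\rho]$ preserves both properties. We may therefore assume that $g_t(v_k)=\Phi(v_k)(t)$.

By Lemma 2.2, $(\Phi(v_k)(t))$ is of type $(\beta a,C')$, where $C'=C'(\beta a,C,\omega_1)$. Since $\|\Phi(x_k)-\Phi(v_k)\|\le\theta a$, the sequence $(\Phi(x_k)(t))$ is of type $(\sigma a,C')$. By Lemma 2.3, $(x_k(t))$ is then of type $(\sigma a,C'+4)$ for every $t$.

Initially, every sequence $(x_k(t))$ is of type $(1,1)$. After $j\ge1$ repetitions of the argument, every sequence $(\Phi(x_k)(t))$ is of type $(\sigma^j,C_j)$, with $C_j$ depending only on $j,\theta,\rho,\omega$. Choose $j$ with $4\sigma^j\le\delta$. Then (2.4) gives (2.5) with $B=2C_j+4$. ∎

We can now prove the main result. The operator $A$ in its statement is not used by the method and need not be known.

**THEOREM 2.5.** *Let $0<r<R$, $\theta\in(0,1)$, $\varepsilon>0$ and a modulus $\omega$ be given. There are an odd integer $p$ and an integer $T$, depending only on these data, with the following property.*

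*Let $X=C(\Omega)$, let $Y$ be a Banach space, and let $F:U(x^*,R)\to Y$ be Fréchet-differentiable with $F(x^*)=0$. Suppose that for some invertible $A\in L(Y,X)$ and all $x,y\in U(x^*,R)$,*

$$\|AF'(x)-I\|\le\theta, \tag{2.6}$$

$$\|A(F'(x)-F'(y))\|\le\omega(\|x-y\|). \tag{2.7}$$

*Then for every $x_0\in\overline U(x^*,r)$, the points $x_1,\dots,x_T$ of method (1.4) are well defined, lie in $U(x^*,R)$, and satisfy $\|x_T-x^*\|\le\varepsilon$.*

*Proof.* After a translation and a change of scale, we may assume that $x^*=0$ and $R=1$. Put

$$G=AF,\qquad\Phi(x)=x-G(x),\qquad E=\Phi'(x_0).$$

Then $\Phi$ is as in Lemma 2.4, $\|\Phi(x)\|\le\theta\|x\|$ and $\|E\|\le\theta$. By the Banach lemma, $F'(x_0)$ is invertible.

*Choice of the parameters.* Set

$$\rho=\frac{1+r}2,\qquad\eta=\min\Big\{\rho-r,\ (1-\theta)\rho,\ \frac{(1-\theta)\varepsilon}4\Big\},\qquad\delta=\frac{\beta\eta}8.$$

Let $B=B(\theta,\rho,\delta,\omega)$, and choose an integer $J\ge1$ with $\theta^J\le\varepsilon/2$. Since $\theta<\sigma$, there is an odd $p\ge3$ with

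$$(\theta/\sigma)^p(B+3)\le\eta,\qquad B+2\le2^p,\qquad2J\le2^p. \tag{2.8}$$

Put $W=\lceil(2\delta)^{-p}\rceil$ and $T=JW$. Then $T\delta^p\le2J\,2^{-p}\le1$.

*Good and bad steps.* Suppose that $x_0,\dots,x_{m-1}\in\overline U(0,\rho)$. For $k<m$ we have

$$G(x_k)=u_k-Eu_k,\qquad x_{k+1}=x_k-s_k,\qquad s_k=(\beta u_k)^p. \tag{2.9}$$

Hence $\|u_k\|\le(1+\theta)/(1-\theta)$, and so $\|\beta u_k\|\le\sigma<1$.

Call step $k$ *good at* $t$ if $|(Eu_k)(t)|\le\sigma|u_k(t)|$, and *bad at* $t$ otherwise. At a good step, (2.9) shows that $\beta u_k(t)$ lies between $0$ and $G(x_k)(t)$. Since $p$ is odd, it follows that

$$s_k(t)=\tau_k(t)G(x_k)(t)\ \text{ with }\tau_k(t)\in[0,1],\qquad|s_k(t)|\le|G(x_k)(t)|^p. \tag{2.10}$$

At a good step put $l_k(t)=0$. At a bad step put $\tau_k(t)=0$ and $l_k(t)=-s_k(t)$. In both cases

$$x_{k+1}(t)=x_k(t)+\tau_k(t)\big(\Phi(x_k)(t)-x_k(t)\big)+l_k(t). \tag{2.11}$$

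Let $V_m=\sup_t\sum_{k<m}|s_k(t)|$. If $(c_k)$ is a unit vector of $\ell^{p/(p-1)}$, then Hölder's inequality gives

$$\Big|\sum_{k<m}c_k\,\beta(Eu_k)(t)\Big|\le\theta\Big\|\sum_{k<m}c_k\,\beta u_k\Big\|\le\theta V_m^{1/p}.$$

By duality, $\sum_{k<m}|\beta(Eu_k)(t)|^p\le\theta^pV_m$ for each $t$. From the definition of a bad step we obtain

$$\sum_{k<m}|l_k(t)|\le(\theta/\sigma)^pV_m. \tag{2.12}$$

From (2.9) and Minkowski's inequality we also obtain

$$\sum_{k<m}|\beta G(x_k)(t)|^p\le2^pV_m. \tag{2.13}$$

*The iterates remain in the ball.* We prove by induction that for $m\le T$,

$$\|x_m\|\le\rho,\qquad V_m\le B+2,\qquad\sup_t\sum_{k<m}|l_k(t)|\le\eta. \tag{2.14}$$

This is clear for $m=0$. Suppose that it holds for all indices below $m$. Since $\|s_{m-1}\|\le1$, we have $V_m\le B+3$. Now (2.12) and (2.8) give the third inequality in (2.14). As $\eta<1$, Lemma 2.3(a) applies to (2.11) and yields

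$$\|x_m\|\le\max\{r,\theta\rho\}+\eta\le\rho.$$

Thus Lemma 2.4 applies to $x_0,\dots,x_m$. Fix $t$, and split $\sum_{k<m}|s_k(t)|$ into three parts.

- The bad steps contribute at most $\eta\le1$.
- The good steps with $|G(x_k)(t)|\ge\delta$ contribute at most $B$, by (2.5) and (2.10).
- The other good steps contribute at most $T\delta^p\le1$, by (2.10).

Hence $V_m\le B+2$, and the induction is complete.

*The error decreases.* By (2.13), (2.14) and (2.8),

$$\sum_{k<T}|\beta G(x_k)(t)|^p\le4^p\quad\text{for all }t.$$

Put $\rho_j=\max\{\|x_k\|:jW\le k\le T\}$. Fix $j<J$ and $t\in\Omega$. Among the $W$ indices $k$ with $jW\le k<(j+1)W$, there is one for which

$$|\beta G(x_k)(t)|^p\le4^p/W\le(8\delta)^p=(\beta\eta)^p.$$

For this index,

$$|x_k(t)|\le|\Phi(x_k)(t)|+\eta\le\theta\rho_j+\eta.$$

Lemma 2.3(a), with $c=\theta\rho_j$, gives $|x_m(t)|\le\theta\rho_j+2\eta$ for $k\le m\le T$. Since $t$ was arbitrary, $\rho_{j+1}\le\theta\rho_j+2\eta$. Consequently,

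$$\|x_T\|=\rho_J\le\theta^J+\frac{2\eta}{1-\theta}\le\varepsilon.\qquad∎$$

This settles the question raised in the Introduction.

**THEOREM 2.6.** *Let $X=C(\Omega)$ and $L_0,N>0$.*

(a) *Let $0<r<R<1/L_0$ and $\theta=L_0R$. There are $p$ and $T$, depending only on $r,R,L_0,N$, with the following property. Suppose that $(\mathcal C_1)$, $(\mathcal C_2)$ and $(\mathcal C_5)$ hold on $U(x^*,R)\subseteq D$, and that $\|x_0-x^*\|\le r$. Take $T$ steps of method (1.4) and continue with Newton's method. Then the resulting sequence is well defined, stays in $U(x^*,R)$, and satisfies*

$$\|x_{T+j}-x^*\|\le\frac{2^{-2^j}}{2L_0}\quad\text{for }j=0,1,2,\dots \tag{2.15}$$

(b) *Let $L,N\ge L_0$ and $M>1$. There are a smooth operator $F:X\to X$ and a point $x_0$ such that $(\mathcal C_1)$–$(\mathcal C_5)$ hold on $X$ for two different solutions $x^*$, both at distance $1/L_0$ from $x_0$. Hence no method can guarantee convergence to $x^*$ on $\overline U(x^*,1/L_0)$.*

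*Proof.* (a) Apply Theorem 2.5 with $A=F'(x^*)^{-1}$, $\omega(s)=Ns$ and $\varepsilon=\min\{r,1/(4L_0)\}$. Take $x^*=0$, and keep the notation $G,\Phi$. If $\|x\|\le\varepsilon$, then $(\mathcal C_2)$ gives $\|G'(x)^{-1}\|\le4/3$ and

$$\|G'(x)x-G(x)\|\le\|\Phi(x)\|+\|\Phi'(x)x\|\le\tfrac32L_0\|x\|^2.$$

The Newton iterate $x^+$ of $x$ therefore satisfies $\|x^+\|\le2L_0\|x\|^2\le\|x\|/2$. Estimate (2.15) follows by induction.

(b) Choose a smooth odd function $c$ with $c(s)=s$ on $[-1,1]$, $|c'|\le1$ and $|c|\le M$. Define

$$f(s)=\int_0^sc(1-L_0v)\,dv,\qquad F(x)=f\circ x.$$

Then $f(0)=f(2/L_0)=0$, $f'(0)=1$, $f'(2/L_0)=-1$, $|f'|\le M$ and $|f''|\le L_0$. So the constant functions $0$ and $2/L_0$ both satisfy $(\mathcal C_1)$–$(\mathcal C_5)$. Take $x_0=1/L_0$. A sequence produced from $F$ and $x_0$ cannot converge to both solutions. ∎

The bounds on $p$ and $T$ come from repeated use of Ramsey's theorem and are far too large for computation. For finite systems, where the cost may depend on the dimension, there are simpler methods. For $u\in\mathbb R^n$ and $q\in(0,1)$, define $S_q(u)\in\mathbb R^n$ by

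$$S_q(u)_i=\operatorname{sgn}(u_i)\max\{|u_i|-q\|u\|,\,0\}.$$

**THEOREM 2.7.** *Let $X=Y=\mathbb R^n$ with the maximum norm, and let $F$ be differentiable on $U(x^*,R)$ with $F(x^*)=0$.*

(a) *Suppose only that (2.6) holds for some invertible $A$ and some $\theta\in(0,1)$. Then for every $x_0\in U(x^*,R)$ the sequence*

$$x_{k+1}=x_k-S_\theta\big(F'(x_0)^{-1}F(x_k)\big) \tag{2.16}$$

*converges to $x^*$, and $\|x_k-x^*\|$ is nonincreasing.*

(b) *Suppose that $(\mathcal C_1)$, $(\mathcal C_2)$ and (1.2) hold on $U(x^*,R)$ with $0<L_0\le L$. Let $0<r<\min\{R,2/(L_0+L)\}$ and $q=Lr/(2-L_0r)$. Then for every $x_0\in\overline U(x^*,r)$ the sequence*

$$x_{k+1}=x_k-S_q\big(F'(x_k)^{-1}F(x_k)\big) \tag{2.17}$$

*is well defined, stays in $\overline U(x^*,r)$, and satisfies*

$$\|x_k-x^*\|\le nr\Big(1-\frac{1-q}{(1+q)n}\Big)^k. \tag{2.18}$$

*Proof.* Take $x^*=0$. The definition of $S_q$ gives $\|S_q(u)\|=(1-q)\|u\|$ and

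$$\|v-u\|\le q\|u\|\ \Longrightarrow\ S_q(u)_i=\tau_iv_i\ \text{ with }\tau_i\in[0,1]. \tag{2.19}$$

(a) Scale so that $R=1$, and define $G,\Phi,u_k$ as in the proof of Theorem 2.5. Then $\|G(x_k)-u_k\|\le\theta\|u_k\|$. By (2.19), relation (2.11) holds with $l_k=0$. Hence $\|x_{k+1}\|\le\|x_k\|$.

For each coordinate, let $z_i$ be the midpoint of the upper and lower limits of $(x_k)_i$. Then $\|z\|\le\|x_0\|$. The number $a=\limsup_k\|x_k-z\|$ is the largest half-difference of these limits. For each $a'>\theta a$ and all large $k$, we have $\|\Phi(x_k)-\Phi(z)\|<a'$. By Lemma 2.3(b), a tail of each coordinate sequence of $(x_k)$ lies within $a'$ of a convergent sequence. Thus $a\le a'$. This gives $a\le\theta a$, so $a=0$.

It follows that $(x_k)$ converges, and therefore $(1-\theta)\|u_k\|=\|x_{k+1}-x_k\|\to0$. Finally,

$$(1-\theta)\|x_k\|\le\|G(x_k)\|\le(1+\theta)\|u_k\|\to0.$$

(b) We have $q<1$ and $L_0r<1$. Let $\|x\|\le r$, and put

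$$G=F'(0)^{-1}F,\qquad u=G'(x)^{-1}G(x),\qquad Q=\int_0^1G'(sx)\,ds.$$

Since $Qx=G(x)$, we get $Q(x-u)=(G'(x)-Q)u$. Moreover, $\|Q-I\|\le L_0r/2$ and $\|G'(x)-Q\|\le Lr/2$. Hence $\|x-u\|\le q\|u\|$.

By (2.19), subtracting $S_q(u)$ from $x$ increases no coordinate in absolute value. It reduces the absolute value of one coordinate by

$$(1-q)\|u\|\ge\frac{1-q}{1+q}\|x\|\ge\frac{1-q}{(1+q)n}\sum_i|x_i|.$$

Induction on $k$ gives (2.18). ∎

**Remark 2.8.** 1. In Theorem 2.6(a), Newton's method may be replaced by any method with a known radius $r^*>0$, such as the super-Halley family analyzed in [2]. Under the hypotheses of that method, it suffices to take $\varepsilon<r^*$ in Theorem 2.5. The combined method converges from $\overline U(x^*,r)$ and has the order of its second stage.

2. Condition $(\mathcal C_2)$ may be replaced by $\|F'(x^*)^{-1}F'(x)-I\|\le w_0(\|x-x^*\|)$ with $w_0$ nondecreasing. If $F'$ is uniformly continuous on $U(x^*,R)$ and $w_0(R)<1$, then Theorem 2.5 applies for every $r<R$.

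3. Consider discretizations of one equation which satisfy (2.6) and (2.7) in the maximum norm, with common $R$, $\theta$ and $\omega$. Then the same $p$ and $T$ serve for all of them. The stage (1.4) needs only one factorization of a Jacobian.

4. For $L_0=L$, method (2.17) attains every radius below the optimal value $1/L$, which is $3r_R/2$. For fixed $r$ and $L$, it reaches accuracy $\varepsilon$ in $O(n\log(n/\varepsilon))$ steps.

## 3. Numerical examples

**Example 3.1.** Let $F$ be given by (1.3), and put $d=2(\sqrt2-1)$, so that $d^2=4(1-d)$. A direct calculation gives

$$F'(x)^{-1}F(x)=x+\frac{h(x)}{1-\xi_1}(1,1).$$

From $x_0=(d,-d)$, Newton's method goes in one step to the other solution $(2,2)$. As shown in the Introduction, none of the usual methods converges to $x^*=0$ from this point.

Now use (2.17) with $r=d$, so that $q=1/\sqrt2$. The first two Newton corrections are $(d-2,-d-2)$ and $(1+d,1)$. They give

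$$x_1=(d,0),\qquad x_2=(1-1/\sqrt2,\ 0).$$

Thus $\|x_2\|=0.2928\ldots<r_R=2/3$. Three ordinary Newton steps from $x_2$ have errors of about $3.0\cdot10^{-2}$, $4.5\cdot10^{-4}$ and $1.0\cdot10^{-7}$.

**Example 3.2.** Let $X=Y=C[0,1]$ and $D=U(0,1)$, and consider the standard test operator

$$F(x)(s)=x(s)-5\int_0^1st\,x(t)^3\,dt,\qquad x^*=0.$$

Here $\|F'(x)-I\|\le7.5\|x\|^2$ and $\|F''(x)\|\le15\|x\|$. So we may take $L_0=7.5$ and $L=N=15$. With these constants,

$$r_R\approx0.0444,\qquad r_A\approx0.0667,\qquad1/L_0\approx0.1333.$$

Theorem 2.6 thus doubles the radius $r_A$. Applying Theorem 2.5 directly, with $\theta=7.5R^2$, gives every radius below $\sqrt{2/15}\approx0.3651$.

## References

[1] I. K. Argyros, *Convergence and Applications of Newton-Type Iterations*, Springer, 2008.

[2] I. K. Argyros and S. George, *Local convergence for a multi-point family of super-Halley methods in a Banach space under weak conditions*, Appl. Math. (Warsaw) 42 (2015), 193–203.

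[3] G. M. Baudet, *Asynchronous iterative methods for multiprocessors*, J. ACM 25 (1978), 226–244.

[4] D. Chazan and W. Miranker, *Chaotic relaxation*, Linear Algebra Appl. 2 (1969), 199–222.

[5] O. P. Ferreira, *Local convergence of Newton's method under majorant condition*, arXiv:1002.4534 (2010).

[6] P. Hájek, *Smooth functions on $c_0$*, Israel J. Math. 104 (1998), 17–27.

[7] U. Jang and E. K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947 (2026).

[8] F. P. Ramsey, *On a problem of formal logic*, Proc. London Math. Soc. (2) 30 (1930), 264–286.

[9] W. C. Rheinboldt, *An adaptive continuation process for solving systems of nonlinear equations*, Banach Center Publ. 3 (1978), 129–142.

[10] J. F. Traub and H. Woźniakowski, *Convergence and complexity of Newton iteration for operator equations*, J. ACM 26 (1979), 250–258.

[11] J. F. Traub and H. Woźniakowski, *Optimal radius of convergence of interpolatory iterations for operator equations*, Aequationes Math. 21 (1980), 159–172.

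[12] X. H. Wang, *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal. 20 (2000), 123–134.

[13] X. Wang, J. Kou and D. Shi, *Convergence analysis for a family of improved super-Halley methods under generalized convergence condition*, Numer. Algorithms 65 (2014), 339–354.

[14] J. Wells, *Differentiable functions on $c_0$*, Bull. Amer. Math. Soc. 75 (1969), 117–118.
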